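# Near-Minimax Tracking of Unknown Linear Recurrences Under Curved Losses, With Application to Switching Portfolios

Claude

*Autonomous unpublished manuscript*

***Abstract*—Switching algorithms compete with strategies that are constant between switches. They give no useful guarantee against a strategy that moves every day, even one that follows a few seasonal cycles. We compete with all bounded strategies whose coordinates obey linear recurrences between switches. The switching times, orders and coefficients are unknown, and the characteristic roots are unrestricted. Let $D$ be the sum of the orders over all coordinates and segments. For arbitrary strongly convex losses with bounded gradients on a cube, we give a deterministic algorithm with regret $O(D\ln^5 n)$ after $n$ steps. It uses $O(n^2\ln n)$ operations per coordinate and step, whatever $D$ is. No algorithm can guarantee regret $o(D)$. For portfolios whose daily price relatives lie within a known factor of one another, we obtain the same order in two cases. With two stocks, it holds on every sequence whose daily spread is bounded below. With $m\le n$ stocks, it holds with high probability when the conditional second moments of the returns are uniformly nondegenerate. Without a volatility condition, our portfolio bound is only $O(\sqrt{nD\ln^5 n})$.**

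***Index Terms*—Dynamic regret, linear recurrences, portfolio, seasonality, sequential decisions, switching, universal.**

## I. Introduction

Many sequential decisions consist of choosing weights, for instance among investments, bets or probabilistic models. Good weights change over time. Kozat and Singer [1] describe this change by a partition of time, with fixed weights on each segment. For $m$ stocks, their algorithm comes within $O((k+1)m\ln n)$ of the logarithmic wealth of the best strategy with $k$ switches, although it knows nothing about the partition.

Change is not always rare, however. Weights may follow a trend, a decaying response to news, or several cycles with unknown periods. Such a strategy switches on every day, yet only a few numbers describe it. The principle behind [1] suggests that the regret should count these numbers rather than the switches.

Linear recurrences cover all of these examples. A constant has order one, a polynomial of degree $s$ has order $s+1$, and a sum of $s$ damped or undamped sinusoids has order $2s$. The difficulty is computational. The sequence depends nonlinearly on the coefficients of the recurrence, and a mixture over a grid of frequencies grows exponentially with the order.

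We show that, under curved losses, the frequencies need not be identified. Our algorithm does two things. It competes with long linear filters applied to *its own past decisions*, and it prevents its gradients from correlating with any sinusoid. Curvature rewards the algorithm whenever it differs from a competitor. We may therefore treat its past decisions as a copy of the competitor, with errors that have already been paid for. A suitable filter continues this copy, and the absence of sinusoids in the gradients makes the filtered errors harmless.

## II. Portfolios With Unknown Dynamics

Intervals are intervals of integers, and $\|\cdot\|$ is the Euclidean norm. Throughout, $n\ge3$ and $\ell=\ln n$. The letter $C$ denotes an absolute constant that may change from line to line.

A real sequence $u$ on an interval $I$ has *order at most* $r\ge1$ if there are real numbers $\alpha_1,\dots,\alpha_r$ such that

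$$u_t=\alpha_1u_{t-1}+\cdots+\alpha_ru_{t-r}\qquad\text{whenever } t-r,\ t\in I .$$

The characteristic roots may be repeated and may lie anywhere in the complex plane. Every sequence of length at most $r$ has order at most $r$. For a scalar sequence on $[1,n]$, let $D(u)$ be the least possible sum of orders over all partitions of $[1,n]$ into intervals. For a sequence of vectors, let $D(u)$ be the sum of this quantity over the coordinates. Thus each coordinate has its own switching times and its own recurrences. The competitors of [1] have $D(u)\le(k+1)m$.

On day $t$ an investor chooses $b_t$ in the simplex $\Delta_m$, using only the past. The vector $x_t$ of price relatives is then revealed, and wealth is multiplied by $b_t^Tx_t$. The regret against a sequence of portfolios $u=(u_1,\dots,u_n)$ is

$$R_n(u)=\sum_{t=1}^n\ln\frac{u_t^Tx_t}{b_t^Tx_t}.$$

A counting argument in Section IV shows that an exhaustive mixture has regret $O(D(u)\ln n)$ when the ratios of price relatives are bounded. That mixture uses $n^{O(D)}$ strategies. We seek nearly the same regret in time that does not depend on $D$.

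The algorithm of [1] combines universal portfolios [2] with the transition diagram of Willems [3]. Restart schemes of this kind also give guarantees on every interval [4], [5], but they need an efficient algorithm for a single segment. That is the missing component here. Bounds in terms of the path length of the competitor [6]–[8] become linear in $n$ for a sinusoid of fixed frequency and amplitude. Other methods take a dynamical model or a family of candidate models [9], a dictionary [10], or a kernel [11] as input. In particular, [10] treats periodic competitors through sparsity in a given Fourier dictionary, with bounds of square-root type.

Online prediction of linear dynamical systems is also related. Those results allow inputs and process noise, which we do not. The bound of [12] is of order $\sqrt n$ plus a multiple of the noise energy. The polylogarithmic bounds of [13] assume stochastic noise, and its adversarial bounds are powers of $n$.

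The closest work is statistical. Juditsky and Nemirovski [14], and later Harchaoui *et al.* [15], estimate solutions of unknown recurrences by means of reproducing filters of small norm. For roots on the unit circle, [15] gives causal filters of length $L$ whose squared norm is $r^2/L$ up to a logarithm. Ostrovskii [16] gives a tractable estimator whose risk is linear in $r$ up to logarithms, for arbitrary roots. That estimator is offline and assumes independent Gaussian noise. Our result is a sequential counterpart for individual sequences. Even for square loss, we know of no earlier algorithm for this setting with time polynomial in $n$ and $r$ and regret polynomial in $r$ and $\ln n$.

We borrow the idea of a reproducing filter from [14]–[16]. Spectral concentration of Fourier-sparse signals is used in [17], and prediction filters obtained as exponentials go back to Szegő [18]. We also use sequential ridge regression [19], [20], defensive forecasting [21], multiple learning rates [22], and a penalty reduction for constraints [23]. The new ingredients are the regression on the algorithm's own decisions and a causal filter whose squared norm is nearly linear in $r$ for arbitrary roots.

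Section III states the results, and Section IV constructs the algorithms and proves the bounds. Section V gives examples.

## III. Upper Bounds

### A. Curved Losses

All of our upper bounds come from one scalar game. At step $t$, the algorithm chooses $p_t\in[-1,1]$ and then sees an arbitrary $\xi_t\in[-1,1]$.

*Theorem 1:* There is a deterministic algorithm with the following property. For every $n\ge3$, every interval $I\subseteq[1,n]$, every $u:I\to[-1,1]$ of order at most $r$, and every $\epsilon\in(0,1]$,

$$\sum_{t\in I}\xi_t(u_t-p_t)\le\epsilon\sum_{t\in I}(u_t-p_t)^2+\frac{C\,r\ln^5n}{\epsilon}.\tag{1}$$

The algorithm does not depend on $n$, $I$, $r$ or $\epsilon$. It uses $O(t^2\ln t)$ real arithmetic operations at step $t\ge2$.

*Corollary 2:* Let $\mathcal L_1,\mathcal L_2,\dots$ be arbitrary differentiable, $\lambda$-strongly convex losses on $[-1,1]^m$, with partial derivatives bounded in absolute value by a known $G$. Then $m$ copies of the algorithm produce decisions $p_t$ such that, for every sequence $u$ in $[-1,1]^m$,

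$$\sum_{t=1}^n\bigl(\mathcal L_t(p_t)-\mathcal L_t(u_t)\bigr)\le C\,\frac{G^2}{\lambda}\,D(u)\ln^5n .$$

For square loss, this predicts any bounded time series within $O(r\ln^5n)$ of the best bounded output of any $r$-dimensional autonomous linear system. For gambling on two outcomes, or binary sequential coding, with stakes in $[\gamma,1-\gamma]$, it gives regret $O(\gamma^{-2}D\ln^5n)$ on every sequence. The affine change of variable needed here raises each order by at most one.

### B. Portfolios

Rescaling $x_t$ does not affect regret, so we normalize $\max_jx_t(j)=1$. We assume that, for a known $\rho>0$,

$$\min_jx_t(j)\ge\frac1{1+\rho}\qquad\text{for all }t.\tag{2}$$

*Theorem 3:* Let $m\ge2$ and assume (2). There is a deterministic portfolio algorithm, depending only on $m$ and $\rho$ and using $O(mt^2\ln t)$ operations on day $t\ge2$, with the following guarantees. Each holds simultaneously for all sequences $u$ in $\Delta_m$.

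(a) On every market,
$$R_n(u)\le C\rho\sqrt{nD(u)\ln^5n}.$$

(b) Let $m=2$ and $0<\sigma\le\min\{1,\rho\}$. Let $n_\sigma$ be the number of days with $|x_t(1)-x_t(2)|<\sigma$. On every market,
$$R_n(u)\le C(\rho/\sigma)^2D(u)\ln^5n+\sigma^2n_\sigma/2 .$$

(c) Let $m\le n$. Suppose that the market is random and that, for some $\sigma>0$, all $t$, and all $v$ with $\sum_jv(j)=0$,
$$\mathbb E\bigl[(v^Tx_t)^2\mid x_1,\dots,x_{t-1}\bigr]\ge\sigma^2\|v\|^2 .\tag{3}$$
Then, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
$$R_n(u)\le C(\rho/\sigma)^2D(u)\ln^5n+\tfrac12\ln(1/\delta).$$

Condition (3) says that no exchange between stocks is nearly inconsequential. It requires neither stationarity nor independence, and the competitor may be chosen after the whole market has been seen. The ratio $\rho/\sigma$ compares the largest daily spread with the smallest volatility, so small daily moves are not penalized as such.

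For piecewise constant competitors, the bound of [1] has fewer logarithms and needs no condition on the market. Dividing the initial wealth equally between the two algorithms keeps both sets of guarantees at a cost of $\ln2$.

### C. Tightness

*Theorem 4:* There is a random two-stock market that satisfies (2) with $\rho=1$, has spread $1/2$ on every day, and satisfies (3) with $\sigma^2=1/8$, on which every sequential algorithm has

$$\mathbb E\sup_{u:\,D(u)\le2(d+1)}R_n(u)\ge d\ln(4/3)\qquad(1\le d\le n).$$

The losses in this market are strongly convex functions of the single free weight. Hence the dependence on $D$ in Corollary 2 and in Theorem 3(b),(c) is optimal up to the factor $\ln^5n$, regardless of computation.

## IV. Construction of the Algorithms

*Proof of Theorem 1:* We first define the algorithm. A *block* is an interval $J=(a,a+L]$, where $L$ is a power of two and $a$ is a positive multiple of $L$. Put

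$$\zeta_t=\begin{cases}0,&|p_t|=1\text{ and }\xi_tp_t>0,\\ \xi_t,&\text{otherwise.}\end{cases}$$

For $|u_t|\le1$ we have $\xi_t(u_t-p_t)\le\zeta_t(u_t-p_t)$. It therefore suffices to prove (1) with $\zeta$ in place of $\xi$.

Each block carries fictitious bettors, each with initial capital $(a+L)^{-3}$. At a step $t\in J$, a bettor announces a stake $s_t(p)\in[-1/2,1/2]$ as a function of the decision $p\in[-1,1]$. Its capital is then multiplied by $1+s_t(p_t)\zeta_t$. There are two kinds of bettors.

1. *Tone bettors.* Let $\delta_J=\min\{1/2,\sqrt{\ln(a+L)/L}\}$. For each $\omega=\pi j/L$ with $0\le j<2L$, four bettors stake $\pm\delta_J\cos\omega t$ and $\pm\delta_J\sin\omega t$.

2. *Filter bettors.* There is one for each $\eta\in\{1,2,4,\dots,L\}$. It uses the features $P_t=(p_{t-1},\dots,p_{t-L})^T$ and the labels $y_t=p_t+\eta\zeta_t$. Its forecast $f_t$ is
$$P_t^T\Bigl(\eta^2L\,\mathrm{Id}+\sum_{s\in J,\,s\le t}P_sP_s^T\Bigr)^{-1}\sum_{s\in J,\,s<t}y_sP_s,\tag{4}$$
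clipped to $[-2\eta,2\eta]$. Its stake is $(f_t-p)/(6\eta)$.

Set $p_1=0$. For $t\ge2$, let $F_t(p)$ be the sum of capital times stake over the bettors of all blocks containing $t$. This is an affine function of $p$ with negative slope. The decision $p_t$ is its zero, clipped to $[-1,1]$.

*Lemma 1:* Let $J=(a,a+L]\subseteq[1,n]$ be a block. For every $\omega\in(\pi/L)\mathbb Z$,

$$\Bigl|\sum_{t\in J}\zeta_te^{-i\omega t}\Bigr|\le10\sqrt{L\ell}.\tag{5}$$

Let $H$ be the $L\times L$ matrix with rows $P_t^T$, $t\in J$. For every $\eta\in\{1,2,4,\dots,L\}$ and $\varphi\in\mathbb R^L$,

$$\sum_{t\in J}\zeta_t(\varphi^TP_t-p_t)\le\frac1{2\eta}\sum_{t\in J}(\varphi^TP_t-p_t)^2+\frac{\eta L}2\|\varphi\|^2+2\eta\ln\det\Bigl(\mathrm{Id}+\frac{H^TH}{\eta^2L}\Bigr)+36\eta\ell .\tag{6}$$

*Proof:* The total capital changes at step $t$ by $F_t(p_t)\zeta_t$. If $F_t(p_t)\ne0$, then $|p_t|=1$ and $F_t(p_t)$ has the sign of $p_t$. The definition of $\zeta_t$ then makes the change nonpositive. So the total capital never increases.

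A block of length $L$ has at most $9L$ bettors, and the lengths of the blocks ending at time $s$ sum to less than $s$. The total initial capital is therefore less than $9\sum_{s\ge2}s^{-2}<6$. Thus no bettor on $J$ multiplies its capital by more than $6(a+L)^3\le(a+L)^6$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, every such bettor satisfies

$$\sum_{t\in J}s_t(p_t)\zeta_t\le6\ln(a+L)+\sum_{t\in J}s_t(p_t)^2 .\tag{7}$$

If $\delta_J<1/2$, then (7) bounds the real and imaginary parts of the sum in (5) by $7\sqrt{L\ell}$ in absolute value. Otherwise $L\le4\ell$, and the sum has modulus at most $L\le2\sqrt{L\ell}$. This proves (5).

We next use Vovk's regression bound [19, Theorem 1]; see also [20]. For arbitrary features and labels with $|y_t|\le Y$, the forecaster (4) with regularizer $\kappa\,\mathrm{Id}$ satisfies, for every $\varphi$,

$$\sum_t(f_t-y_t)^2\le\sum_t(\varphi^TP_t-y_t)^2+\kappa\|\varphi\|^2+Y^2\ln\det(\mathrm{Id}+H^TH/\kappa).$$

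Clipping to $[-Y,Y]$ only lowers the left side. Take $Y=2\eta$ and $\kappa=\eta^2L$, and use the identity

$$(f_t-y_t)^2-(\varphi^TP_t-y_t)^2=(f_t-p_t)^2-(\varphi^TP_t-p_t)^2+2\eta\zeta_t(\varphi^TP_t-f_t).$$

This bounds $\sum_t\zeta_t(\varphi^TP_t-f_t)$ by the first three terms on the right of (6), minus $\frac1{2\eta}\sum_t(f_t-p_t)^2$. By (7),

$$\sum_t\zeta_t(f_t-p_t)\le36\eta\ell+\frac1{6\eta}\sum_t(f_t-p_t)^2 .$$

Adding the two bounds proves (6). ∎

We now construct the filter to be used in (6). Write $\hat v(\theta)=\sum_tv_te^{-i\theta t}$. Integrals over the circle use the uniform probability measure, and $|\theta|$ denotes circular distance from zero. Call $J=(a,a+L]$ *interior* to $I$ if

$$J^*=(a-2L,\,a+2L]\subseteq I .$$

The next lemma uses the boundedness of $u$ for some time after $J$. Only the analysis needs this information.

*Lemma 2:* There is an absolute constant $c_1$ with the following property. Let $u:I\to[-1,1]$ have order at most $r$, where $I\subseteq[1,n]$. Let $J$ be interior to $I$, with length $L\ge c_1r\ell^3$. Then there are real numbers $\varphi_1,\dots,\varphi_L$ such that the filter $q=(1,-\varphi_1,\dots,-\varphi_L)$ on lags $0,\dots,L$ satisfies

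$$|(q*u)_t|\le\frac1L\quad(t\in J),\qquad\sup_\theta|\hat q(\theta)|\le3,\qquad\|\varphi\|^2\le\frac{c_1r\ell^3}{L}.\tag{8}$$

*Proof:* Put

$$T=\lceil\log_2(36n^4)\rceil,\qquad N=\lceil24T(1+\ell)\rceil,\qquad B=\lfloor L/N\rfloor .$$

Choose $c_1$ so that $c_1\ell^3\ge200\,TN$ for all $n\ge3$. Then $B\ge24rT$ and $B\ge L/(2N)$.

*Step 1: The local spectrum lies in $r$ short arcs.* Let $h$ be the $T$-fold convolution of the uniform distribution on $\{0,\dots,B-1\}$. Then $|\hat h|\le1$, and

$$|\hat h(\theta)|\le\bigl(\pi/(B|\theta|)\bigr)^T\le2^{-T}\qquad\text{for }|\theta|\ge2\pi/B .$$

Let $w=h*\mathbf 1_{(a-2L,a+L]}$ and $W=w*h$. Since $2TB\le L$, the window $W$ is supported in $J^*$, takes values in $[0,1]$, and equals one on $(a-L,a+L]$. Let $v=u\mathbf 1_{J^*}$ and $U=\widehat{Wv}$. Define

$$M(\omega,\omega')=\sum_{s,t}w_sh_t\,u_{s+t}\,e^{-i(\omega s+\omega't)}=\int\hat v(\theta)\,\hat w(\omega-\theta)\,\hat h(\omega'-\theta)\,d\theta .$$

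This function has three properties.

- The indices $s$ and $t$ range over intervals whose sum lies in $I$. By the recurrence, the rows of $(u_{s+t})$ are spanned by the first $r$ of them. Hence every matrix $(M(\omega_j,\omega_{j'}))$ has rank at most $r$.
- On the diagonal, $M(\omega,\omega)=U(\omega)$.
- If $|\omega-\omega'|\ge4\pi/B$, each $\theta$ is at least $2\pi/B$ from one of the two points. Since $|\hat v|\le4L$ and $|\hat w|\le3L|\hat h|$, we get $|M(\omega,\omega')|\le12L^22^{-T}$.

Let $\Omega=\{\omega:|U(\omega)|>12rL^22^{-T}\}$. Any $r+1$ points of $\Omega$ at mutual distance at least $4\pi/B$ would give a strictly diagonally dominant matrix. Such a matrix has rank $r+1$, which is impossible. Thus $\Omega$ is covered by at most $r$ arcs of radius $4\pi/B$. It is also symmetric about zero, because $Wv$ is real.

*Step 2: A causal filter suppresses these arcs.* Let $\Omega'$ be the set of points within $2\pi/B$ of $\Omega$. Its measure $\mu$ is at most $6r/B$. Define

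$$Q(\theta)=\sum_{\tau=1}^{B-1}\Bigl(1-\frac\tau B\Bigr)e^{-i\tau\theta},\qquad A(\theta)=2\int_{\Omega'}Q(\theta-\theta')\,d\theta' .$$

Then $A$ is a polynomial in $e^{-i\theta}$ of degree less than $B$, with no constant term. Its coefficients are real because $\Omega'$ is symmetric. Summation by parts gives $|Q(\theta)|\le\min\{B,\pi/|\theta|\}$, so

$$|A|\le2(1+\ln B)\le2(1+\ell).$$

The function $1+2\operatorname{Re}Q$ is the Fejér kernel. It is nonnegative, has integral one, and is at most $\pi^2/(B\theta^2)$. At least half of its mass therefore lies in $|\theta|\le2\pi/B$. Consequently

$$\mu+\operatorname{Re}A\ge0\ \text{ everywhere},\qquad\mu+\operatorname{Re}A\ge\tfrac12\ \text{ on }\Omega .\tag{9}$$

Define $q$ by

$$\hat q=\sum_{j=0}^N\frac{(-2TA)^j}{j!}.$$

This is a real causal filter with $q_0=1$ and degree at most $NB\le L$. Since $|2TA|\le N/6$,

$$|\hat q-e^{-2TA}|\le\sum_{j>N}\Bigl(\frac{eN}{6j}\Bigr)^j\le2^{-N}\le2^{-T}.$$

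Also $2T\mu\le12rT/B\le1/2$, which gives $e^{2T\mu}\le1+24rT/B\le2$. By (9),

$$|\hat q|\le1+\frac{25rT}B\le3\ \text{ everywhere},\qquad|\hat q|\le3\cdot2^{-T}\ \text{ on }\Omega .\tag{10}$$

*Step 3: The bounds.* The second claim of (8) is contained in (10). By Parseval's identity and $q_0=1$,

$$\|\varphi\|^2=\int|\hat q|^2-1\le\frac{100rT}B\le\frac{200rTN}L\le\frac{c_1r\ell^3}L .$$

Finally, for $t\in J$ the window equals one at all of $t-L,\dots,t$. Hence

$$|(q*u)_t|=|(q*(Wv))_t|\le\int|\hat q|\,|U| .$$

On $\Omega$ use (10) and $|U|\le4L$. Off $\Omega$ use $|\hat q|\le3$ and the definition of $\Omega$. In both cases the integrand is at most $36rL^22^{-T}$. This is at most $1/n\le1/L$, because $r\le L\le n$. ∎

For the rest of this proof, write $e_t=u_t-p_t$ for the tracking error.

*Lemma 3:* Let $u:I\to[-1,1]$ have order at most $r$, and let $J=(a,a+L]$ be a block interior to $I\subseteq[1,n]$. Put $E=\sum_{a-L<t\le a+L}e_t^2$. For every power of two $\eta\ge1$,

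$$\sum_{t\in J}\zeta_te_t\le\frac{12E}\eta+C\eta\,r\ell^4 .\tag{11}$$

*Proof:* The left side is at most $2L$. We may therefore assume that $\eta\le L$ and $L\ge c_1r\ell^3$. Take $\varphi$ and $q$ from Lemma 2. On $J$,

$$e=q*u+\varphi*e+(\varphi*p-p).\tag{12}$$

By (8), the first term contributes at most $1$ to the left side of (11).

For the second term, regard the restriction of $e$ to $(a-L,a+L]$ as a sequence modulo $2L$. Cyclic and ordinary convolution with $\varphi$ agree on $J$. Parseval's identity on $\mathbb Z_{2L}$, (5), and the Cauchy–Schwarz inequality give

$$\sum_{t\in J}\zeta_t(\varphi*e)_t\le10\sqrt{L\ell}\;\|\varphi\|\sqrt E\le10\sqrt{c_1r\ell^4E}\le\frac E\eta+25c_1\eta r\ell^4 .\tag{13}$$

For the third term we apply (6), noting that $(\varphi*p)_t=\varphi^TP_t$. Since $\varphi*p-p=q*e-q*u$, the bounds (8) give

$$\sum_{t\in J}(\varphi^TP_t-p_t)^2\le18E+2 .$$

It remains to bound the determinant. Write $H=H_u-H_e$, where $H_u=(u_{t-\tau})$ and $H_e=(e_{t-\tau})$ for $t\in J$ and $1\le\tau\le L$. The recurrence gives $\operatorname{rank}H_u\le r$. By the Eckart–Young theorem, the squared singular values of $H$ beyond the first $r$ sum to at most $\|H_e\|_F^2\le LE$. Each of the first $r$ is at most $\|H\|_F^2\le L^2$. Therefore

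$$\ln\det\Bigl(\mathrm{Id}+\frac{H^TH}{\eta^2L}\Bigr)\le r\ln(1+L)+\frac E{\eta^2}.$$

Substituting into (6), the third term of (12) contributes at most $11E/\eta+C\eta r\ell^3$. Together with (13), this proves (11). ∎

To finish the proof of Theorem 1, consider the maximal dyadic intervals $(a,a+L]$, with $a$ a multiple of $L$, that are interior to $I$. Each has $a\ge2L$ and is therefore a block. They are disjoint, and they cover all of $I$ except at most three points.

Let $d(t)$ be the distance from $t$ to $\mathbb Z\setminus I$. A maximal interval is interior and its dyadic parent is not. Hence

$$L<d(t)<6L\qquad\text{for all }t\in(a-L,a+L].$$

It follows that there are at most twelve maximal blocks of each length. It also follows that each $t$ lies in at most six of the intervals $(a-L,a+L]$, since there are at most three possible lengths and two blocks per length. Summing (11) over the maximal blocks gives

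$$\sum_{t\in I}\zeta_te_t\le\frac{72}\eta\sum_{t\in I}e_t^2+C\eta\,r\ell^5 .$$

Taking $\eta$ to be the least power of two with $\eta\ge72/\epsilon$ proves (1). The operation count is given in Section IV-A. ■

*Proof of Corollary 2:* Run one copy for each coordinate, with $\xi_t=-\nabla\mathcal L_t(p_t)/G$. Strong convexity gives

$$\mathcal L_t(p_t)-\mathcal L_t(u_t)\le G\,\xi_t^T(u_t-p_t)-\frac\lambda2\|u_t-p_t\|^2 .$$

A partial derivative increases by at least $2\lambda$ across the cube, so $\lambda\le G$. Sum (1), with $\epsilon=\lambda/(2G)$, over the segments that attain $D(u)$. The quadratic terms cancel. ■

*Proof of Theorem 3:* Run $m$ copies of the scalar algorithm, and collect their decisions in $z_t\in[-1,1]^m$. Let $z_t^+$ be the positive part of $z_t$, and let $S_t=\sum_jz_t^+(j)$. Define the portfolio $b_t$ and a sign vector $\nu_t$ as follows.

- If $S_t\ge1$, put $b_t=z_t^+/S_t$. Let $\nu_t(j)=1$ where $z_t(j)>0$, and $\nu_t(j)=-1$ elsewhere.
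- If $S_t<1$, put $b_t=z_t^++(1-S_t)\mathbf 1/m$ and $\nu_t=-\mathbf 1$.

In the first case, $\|z_t-b_t\|_1=\|z_t\|_1-1$. In the second, $\|z_t-b_t\|_1=1-\mathbf 1^Tz_t$. In both cases,

$$\nu_t^T(z_t-v)\ge\|z_t-b_t\|_1\qquad\text{for every }v\in\Delta_m .\tag{14}$$

After seeing $x_t$, put $g_t=x_t/(b_t^Tx_t)-\mathbf 1$. By (2), its entries lie in $[-\rho,\rho]$. Feed the copies the coordinates of $\xi_t=(g_t-2\rho\nu_t)/(3\rho)$.

Now write $e_t=u_t-b_t$. By (14) and $\|z_t-b_t\|_\infty\le2$,

$$3\rho\,\xi_t^T(u_t-z_t)\ge g_t^Te_t+\rho\|z_t-b_t\|_1,\qquad\|u_t-z_t\|^2\le2\|e_t\|^2+4\|z_t-b_t\|_1 .$$

Fix $\epsilon\in(0,1/2]$, and sum (1), with parameter $\epsilon/6$, over all coordinates and segments. The terms $\|z_t-b_t\|_1$ have coefficient $\rho$ on the left and $2\rho\epsilon\le\rho$ on the right, so they can be dropped. This leaves

$$\sum_tg_t^Te_t\le\rho\epsilon\sum_t\|e_t\|^2+\frac{C\rho D(u)\ell^5}\epsilon .$$

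The logarithm has second derivative at most $-1$ on $(0,1]$, and $\mathbf 1^Te_t=0$. The regret on day $t$ is therefore at most $g_t^Te_t-\frac12(x_t^Te_t)^2$. Hence

$$R_n(u)\le\sum_{t=1}^n\Bigl(\rho\epsilon\|e_t\|^2-\frac12(x_t^Te_t)^2\Bigr)+\frac{C\rho D(u)\ell^5}\epsilon .\tag{15}$$

For (a), use $\|e_t\|^2\le2$ and take $\epsilon=\sqrt{D(u)\ell^5/n}$. If this value exceeds $1/2$, the trivial bound $R_n(u)\le n\rho$ suffices.

For (b), take $\epsilon=\sigma^2/(4\rho)$. With two stocks,

$$(x_t^Te_t)^2=\tfrac12\bigl(x_t(1)-x_t(2)\bigr)^2\|e_t\|^2 .$$

A summand of (15) is thus nonpositive when the spread is at least $\sigma$. On any other day it is at most $\sigma^2/2$.

For (c), conditions (2) and (3) imply $\sigma\le\min\{1,\rho\}$, so we may again take $\epsilon=\sigma^2/(4\rho)$. The sum in (15) then equals $X(u)/2$, where

$$X(u)=\sum_{t=1}^n\Bigl(\frac{\sigma^2}2\|e_t\|^2-(x_t^Te_t)^2\Bigr).$$

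For fixed $u$, the vector $e_t$ is determined by the past, and $(x_t^Te_t)^2\le1$. Since $\exp(-y)\le1-y/2$ on $[0,1]$, condition (3) gives

$$\mathbb E\bigl[\exp(-(x_t^Te_t)^2)\mid x_1,\dots,x_{t-1}\bigr]\le\exp(-\sigma^2\|e_t\|^2/2).$$

Therefore $\mathbb E\exp X(u)\le1$.

To make this uniform in $u$, call the array $(\lfloor n^2u_t(j)\rfloor)_{t,j}$ the *cell* of $u$. We use the following form of Warren's theorem [24]: $K\ge v$ real polynomials of degree at most $n$ in $v$ variables realize at most $(22nK/v)^v$ sign patterns in $\{-1,0,1\}^K$.

On a segment of order $r$, which we may take to be at most its length, the entries are polynomials of degree at most $n$ in the $r$ coefficients and the $r$ initial values. Their rounded values are determined by the signs of at most $2n^3$ polynomials. There are therefore at most $(44n^4)^{2r}$ possibilities for them. For sequences with $D(u)=d$, the list of orders can be chosen in at most $2^d$ ways, and the list of segment lengths in at most $n^d$ ways. Hence these sequences occupy at most $n^{c_2d}$ cells, for an absolute constant $c_2$.

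For each $d$, choose one sequence of portfolios from each occupied cell. By Markov's inequality and a union bound, with probability at least $1-\delta$, every representative $u'$ chosen for any $d$ satisfies

$$X(u')\le c_2d\ell+d+\ln(1/\delta).$$

Two sequences in the same cell satisfy $\|u_t-u_t'\|_1\le m/n^2\le1/n$, so $|X(u)-X(u')|\le4$. Substitution into (15) proves (c). ■

The same representatives give the exhaustive mixture mentioned in Section II. Investing a fraction $2^{-d}n^{-c_2d}$ of the initial wealth in each representative for $d$ gives regret $O(D(u)\ln n+\rho)$, under (2) and $m\le n$.

*Proof of Theorem 4:* Let the $x_t$ be independent and uniform on $\{(1,\frac12),(\frac12,1)\}$. The stated conditions hold by direct calculation. By Jensen's inequality, every sequential algorithm has expected logarithmic gain at most $\ln(3/4)$ per day.

Let $u$ hold the better stock on each of the first $d$ days, and the portfolio $(\frac12,\frac12)$ afterwards. Then $D(u)\le2(d+1)$. Its logarithmic gain is zero on each of the first $d$ days and $\ln(3/4)$ on every later day. ■

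### A. Algorithmic Description

At step $t\ge2$, each scalar copy does the following.

1. Create the bettors of every block that begins at $t$.
2. Compute the forecast (4) of each active filter bettor.
3. Solve the linear equation $F_t(p)=0$, and output the solution clipped to $[-1,1]$.
4. Receive $\xi_t$, form $\zeta_t$, and update all capitals and regressions.
5. Discard the bettors of every block that ends at $t$.

At most one block of each length $L<t$ is active. Its tone bettors cost $O(L)$ operations. Each of its $1+\log_2L$ filter bettors costs $O(L^2)$ operations, using a rank-one update of the inverse in (4). Summing over powers of two gives $O(t^2\ln t)$. The algorithm never computes a recurrence, a root, or the filter of Lemma 2.

## V. Examples

The comparisons below are asymptotic. We have not optimized the constants or the power of the logarithm, and we report no numerical experiments.

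*Unknown cycles.* Suppose that the weight of the first of two stocks is

$$u_t(1)=c_0+\sum_{i=1}^sc_i\cos(\omega_it+\vartheta_i)\in[0,1].$$

Then $D(u)\le4s+2$, with no separation required between the frequencies. Typically $u$ switches on every day, so the bound of [1] is vacuous. If the spread is always at least $\sigma$, Theorem 3(b) gives regret $O((\rho/\sigma)^2s\ln^5n)$. If all amplitudes, phases and frequencies change at $k$ unknown times, this bound is multiplied by $k+1$.

*Regular regime changes.* In the simulated market of [1], two stocks exchange roles every 100 days, and the spread is constant. Continue this market for $n$ days. The best strategy satisfies $u_t(j)+u_{t-100}(j)=1$, so each coordinate has order at most 101. The bound of [1] charges for every exchange and grows at least linearly in $n$. Theorem 3(b) gives $O(\ln^5n)$, without knowledge of the period.

*Small trades in a large portfolio.* Suppose that a piecewise constant strategy makes $k$ switches, each changing only two of its $m$ weights. Then $D(u)\le m+2k$. Under (2) and (3), with $m\le n$, Theorem 3(c) gives regret

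$$O\bigl((\rho/\sigma)^2(m+k)\ln^5n+\ln(1/\delta)\bigr).$$

For bounded $\rho/\sigma$, the price of a switch does not grow with the number of stocks. In the bound of [1], it is proportional to $m$.

## VI. Conclusion

For strongly convex losses with bounded gradients, piecewise constant competitors can be replaced by bounded piecewise solutions of arbitrary unknown linear recurrences. One polynomial-time algorithm achieves regret proportional to the total order, up to logarithmic factors, on every individual sequence. The same order holds for portfolios with bounded daily ratios under the volatility conditions of Theorem 3(b) or, with high probability, Theorem 3(c).

We have not removed the volatility conditions. When the market is uninformative in some direction, the algorithm's past decisions need not be close to the competitor in that direction, and our bound weakens to $O(\sqrt{nD\ln^5n})$. Whether polynomial time permits regret nearly linear in $D$ on every market remains open. For a different class of competitors, Assos, Brahmbhatt and Hazan [25] show, under a planted-clique conjecture, that passing from strongly convex to exp-concave losses does create a computational gap.
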